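# Noise-Induced Ascent in Closed-Loop Orthogonalized Momentum: Sharp Rank Thresholds and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

OptMuon (Yuan, 2026) multiplies the polar factor of a momentum matrix by its Frobenius norm and by a closed-loop coefficient. We show that this product can turn symmetric gradient noise into a steady uphill drift, and we determine the cost. For one step on $m\times n$ matrices with $m\ge n$ and $n$ large, the signal-to-noise ratio needed to guarantee first-order descent in expectation has order $n^{1/2}$ for centered errors, $n^{1/4}$ for symmetric errors, and $n^{1/6}$ for Gaussian errors of arbitrary covariance. For the full algorithm, we consider smooth, lower-bounded problems with $n\ge3$, stochastic gradients of norm at most one, and noise level $0<\sigma\le1/2$. For every learning rate $\theta$, there is a problem with additive two-point noise on which, with probability at least $0.99$, the loss grows as $\Omega(\theta\sqrt n\ln t)$. For all sufficiently large $T$, the worst-case expected gradient norm of a random iterate, minimized over $\theta\le T^{1/100}$, is $\Theta(\sqrt n\,\sigma^{1/2}T^{-1/4}\ln T)$ for OptMuon-A and $\Theta(\sqrt n\,\sigma^{1/3}T^{-1/3}\ln T)$ for OptMuon-I, with universal constants. Hence the logarithm in the known stochastic terms cannot be removed, while their dependence on $n$ can be reduced from linear to $\sqrt n$ and no further.

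## 1 Introduction

Consider the stochastic problem

$$\min_{X\in\mathbb R^{m\times n}} f(X)=\mathbb E_\xi[f(X;\xi)],\qquad m\ge n,$$

with $f$ smooth and bounded below. We measure a run of length $T$ by

$$\mathcal E_T:=\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_{\rm F}\Big],$$

the expected gradient norm at a uniformly chosen iterate.

Muon (Jordan et al., 2024) moves along the polar factor $\operatorname{Orth}(M_t)$ of a momentum matrix. OptMuon (Yuan, 2026) makes the length of this step proportional to $\|M_t\|_{\rm F}$, with a coefficient computed from the trajectory. Let $q=1/2$ for its variant A and $q=2/3$ for its variant I. Under bounded stochastic gradients, Yuan's bounds on $\mathcal E_T$ have the stochastic term $\sigma^{1-q}T^{-q/2}\ln(e+T)$, with a constant at least linear in $n$. Tuned Euclidean methods need neither the logarithm nor a dimension factor. We ask how much of this overhead belongs to the algorithm.

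The answer comes from an interaction between the length and the direction of the step. Take the gradient $\operatorname{diag}(-1,2)$ and the symmetric error $\pm\operatorname{diag}(9,3)$. The two possible estimates are $\operatorname{diag}(8,5)$ and $\operatorname{diag}(-10,-1)$. Their polar factors are $I$ and $-I$, which cancel, but their norms are $\sqrt{89}$ and $\sqrt{101}$. The longer step is the one that goes uphill.

Longer momentum shrinks the error, but the effect is scale invariant, so it persists wherever the slope shrinks at the same pace. We build objectives on which OptMuon climbs in this way and then spends a constant fraction of its time descending a much steeper slope. In the setting of Assumption 1, for large $T$ and the best learning rate $\theta\le T^{1/100}$, the worst-case errors are

$$\text{OptMuon-A:}\quad \Theta\big(\sqrt n\,\sigma^{1/2}T^{-1/4}\ln T\big),\qquad\quad \text{OptMuon-I:}\quad \Theta\big(\sqrt n\,\sigma^{1/3}T^{-1/3}\ln T\big).$$

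**Contributions.** The last three results below are under Assumption 1.

- **Sharp Ascent Thresholds.** For large $n$, a Frobenius-scaled polar step can point uphill in expectation at signal-to-noise ratios of order $n^{1/2}$, $n^{1/4}$ and $n^{1/6}$ for centered, symmetric and Gaussian errors. None of these orders can be increased (Theorem 7).
- **Divergence of the Loss.** For each variant and learning rate there is a fixed problem on which the loss grows as $\Omega(\theta\sqrt n\ln t)$ with probability at least $0.99$ (Theorem 10).
- **A Lower Bound That Survives Tuning.** For large $T$, the factor $\sqrt n\ln T$ is necessary for every $\theta\le T^{1/100}$. For fixed $\theta$, it appears on a single problem at infinitely many horizons (Theorem 11).
- **Matching Upper Bounds.** For fixed $\theta\le1/(L\sqrt n)$, where $L$ is the smoothness constant, both lower bounds are asymptotically tight up to universal constants (Theorem 12).

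**Organization.** Earlier work is reviewed in Section 2, and the setting is fixed in Section 3. Section 4 builds the hard instances, Section 5 states the bounds, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Related Work

**Stochastic Nonconvex Optimization.** Tuned SGD attains $O(T^{-1/4})$ (Ghadimi and Lan, 2013), and variance reduction attains $O(T^{-1/3})$ (Fang et al., 2018). Arjevani et al. (2023) prove matching high-dimensional oracle lower bounds under bounded variance and mean-squared smoothness, respectively. Our lower bounds concern specific algorithms, hold in fixed dimension, and exceed these rates.

**Bias of Nonlinear Updates.** Skewed noise can reverse a sign method (Karimireddy et al., 2019), and a step size correlated with the noise can reverse Adam (Reddi et al., 2018). Do, Dereich and Jentzen prove nonconvergence of Muon with fixed momentum and skewed data; see Li and Tan (2026, Lemma C.7) for a statement. Other counterexamples use nonsmoothness (Parshakova et al., 2026) or sign compression (Smirnova and Kravatskiy, 2026). Our hard problems are smooth, their noise is symmetric, and the momentum window grows without bound. Xie (2026) and Chen et al. (2026) study the mean of the unscaled polar step under Gaussian noise. Like Xie, we differentiate the Gaussian density instead of the polar map.

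**Dimension Dependence of Muon.** Zhang and Lin (2026) give dimension-dependent complexity bounds for nuclear-norm stationarity. Tao et al. (2026) transfer lower bounds from sign methods to Muon through diagonal matrices. We also use this standard embedding.

**Logarithms in Adaptive Methods.** Logarithmic overheads are known for AdaGrad-type methods in convex optimization (Ou and Wang, 2026) and under heavy-tailed noise (Liu, 2026; Jiang, 2027). Jin et al. (2027) and Jiang (2027) use a climb followed by a long descent, driven by heavy-tailed noise. Our construction has the same outline, with a different climbing mechanism that needs only bounded two-point noise. Our upper bound follows the estimates of Yuan (2026), which build on Ward et al. (2020), Cutkosky and Orabona (2019), and Levy et al. (2021).

**Comparison with the Closest Results.** Table 1 collects them.

| Source | Method | Noise | Conclusion |
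|---|---|---|---|
| Do, Dereich and Jentzen | Muon, fixed momentum | skewed | nonconvergence |
| Ou and Wang (2026) | AdaGrad, AdaGrad-Norm | sub-Gaussian | logarithm necessary for convex average loss |
| Jiang (2027) | AdaGrad-Norm | power-law tails | tight stationarity rate with a logarithm |
| Yuan (2026) | OptMuon | bounded | upper bound with overhead at least $n\ln T$ |
| **This paper** | OptMuon | bounded | tight overhead $\sqrt n\ln T$; the loss can diverge |

*Table 1. Overheads are relative to $\sigma^{1-q}T^{-q/2}$. The last row is under the conditions of Theorem 10 and Corollary 13.*

## 3 Preliminaries

**Notation.** From now on, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. A *block* is an integer interval $I_t=[t,2t)$ with $t$ a power of two. A sequence is *regular* on an interval if its supremum norm and total variation there are at most $C$.

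### 3.1 Orthogonalization Operator

Write $M=\operatorname{Orth}(M)|M|$, where $|M|=(M^\top M)^{1/2}$ and $\operatorname{Orth}(M)$ has orthonormal columns. Our results hold for any measurable choice at rank-deficient $M$. We use three properties.

- **(P1)** $|\langle X,\operatorname{Orth}(M)\rangle|\le\|X\|_*\le\sqrt n\|X\|$, and $\|\operatorname{Orth}(M)\|^2=n$.
- **(P2)** $\langle M,\operatorname{Orth}(M)\rangle=\|M\|_*\ge\|M\|$.
- **(P3)** If $M$ is diagonal and $M_{ii}\ne0$, then $\operatorname{Orth}(M)_{ii}=\operatorname{sgn}M_{ii}$.

### 3.2 Standing Assumptions

**Assumption 1.** Let $m\ge n\ge3$, $L,\Delta>0$, $0<\sigma\le1/2$ and $X_1=0$. The class $\mathcal P$ consists of the problems for which:

- (a) $f(X_1)-\inf f\le\Delta$;
- (b) $\nabla f(X;\xi)$ is unbiased and has variance at most $\sigma^2$;
- (c) every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz;
- (d) $\|\nabla f(X;\xi)\|\le1$ for all $X$ and $\xi$.

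**Remark 2.** These are the assumptions of Yuan (2026), with the stronger of its two smoothness conditions and gradient bound one. Our upper bound for variant A needs only $\nabla f$ to be $L$-Lipschitz.

### 3.3 The OptMuon Recursion

Let $G_t=\nabla f(X_t;\xi_t)$ and $g_t=\|G_t\|$. Put $N_t=1+\max_{i\le t}g_i^2$ and $\Gamma_t=1+\sum_{i\le t}g_i^2$, with $N_0=\Gamma_0=1$. The momentum coefficient is $\alpha_t=(N_{t-1}/\Gamma_{t-1})^q$. Starting from $M_0=0$ and $X_0=X_1$, the two variants set

$$\begin{aligned}
\text{A }(q=\tfrac12):&\quad M_t=(1-\alpha_t)M_{t-1}+G_t, & V_t&=\alpha_tM_t,\\
\text{I }(q=\tfrac23):&\quad M_t=(1-\alpha_t)\big(M_{t-1}-\nabla f(X_{t-1};\xi_t)\big)+G_t, & V_t&=M_t.
\end{aligned}$$

With $r=(1-q)/q$, both then compute

$$H_t=1+\sum_{j\le t}\alpha_j^{-r}\|V_j\|^2,\qquad \gamma_t=\min\{\alpha_t^r,H_t^{-1/2}\},\qquad \eta_t=\gamma_t\|V_t\|,$$

and update $X_{t+1}=X_t-\theta\eta_t\operatorname{Orth}(V_t)$. This is Algorithm 1 of Yuan (2026). For variant A, our $\gamma_t$ is called $\bar\gamma_t$ there.

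We write $\Pi_{i,t}=\prod_{j=i+1}^t(1-\alpha_j)$ and use the scales

$$a_t=(\sigma^2t)^{-q},\qquad b_t=\sigma\sqrt{a_t}=\sigma^{1-q}t^{-q/2},\qquad\text{so that}\quad a_t^{-r}=tb_t^2.$$

## 4 The Hard Instances

We construct objectives $F$ for $\theta=1$. With learning rate $\theta$, the problem

$$f(X;\xi)=\theta F(X/\theta;\xi)\tag{1}$$

produces the same gradients. This rescaling multiplies function values by $\theta$ and divides the smoothness constant by $\theta$.

**Coordinates and Noise.** Let $k=n-2$. Define three orthonormal diagonal matrices, padded with zero rows if $m>n$:

$$E_1=\operatorname{diag}(1,0_k,0),\qquad E_2=k^{-1/2}\operatorname{diag}(0,I_k,0),\qquad E_3=\operatorname{diag}(0,0_k,1).$$

Set

$$A=\frac{3E_1+E_2}{\sqrt{10}},\qquad B=-E_1+2E_2,\qquad W=2\sqrt k-1\asymp\sqrt n.$$

The *climbing coordinate* is $y=\langle B,X\rangle/W$, and the *clock* is $x=\langle E_3,X\rangle$.

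Call $F$ *admissible* if it depends only on $(y,x)$, has a Lipschitz gradient, and satisfies $\|\nabla F\|\le\sigma/2$. The sample functions are

$$F(X;\zeta)=F(X)+\sigma\zeta\langle A,X\rangle,\qquad \zeta\text{ uniform on }\{-1,1\}.$$

The variance is $\sigma^2$, and $\sigma/2\le g_t\le3\sigma/2\le1$.

**Decomposition of the Momentum.** Write $\nabla F(X_t)=p_tB-h_tE_3$, so that $p=\partial_yF/W$ and $h=-\partial_xF$. Then $V_t=z_tA+u_tB-v_tE_3$, where

$$\begin{aligned}
\text{A:}&\quad (z_t,u_t,v_t)=\alpha_t\sum_{i\le t}\Pi_{i,t}\,(\sigma\zeta_i,\,p_i,\,h_i),\\
\text{I:}&\quad z_t=\sum_{i\le t}\alpha_i\Pi_{i,t}\,\sigma\zeta_i,\qquad (u_t,v_t)=(p_t,h_t).
\end{aligned}$$

The first lemma shows that a positive slope contributes a positive drift when the noise dominates it.

**Lemma 3 (One-Step Drift).** (Proof in Appendix B.1) We have $|y_{t+1}-y_t|\le3\eta_t$. If $h_1,\dots,h_t>0$, then $x_{t+1}=x_t+\eta_t$. If $u_t\ge0$, then

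$$y_{t+1}-y_t\ge\gamma_t\Big(-z_t+\frac{u_t}4-410\,u_t\mathbf 1\{|z_t|\le100u_t\}-3|v_t|\Big).$$

The next two lemmas hold uniformly over admissible $F$. In them, "large" depends only on $\sigma$.

**Lemma 4 (Schedule and Averaging).** (Proof in Appendix B.2) For large $t$:

- (a) $\alpha_j\asymp a_t$ on $[t/2,2t]$. The sequences $\alpha_j/a_t$, $a_t/\alpha_j$ and $tb_t^2\gamma_j$ are regular on $[t,2t]$.
- (b) Let $J=[t-t^{3/4},t]$. Then $|u_t|\le2\max_J|p_i|+t^{-2}$. If $p_1,\dots,p_t\ge0$, then $u_t\ge c\min_Jp_i$. The same holds for $(v,h)$ in place of $(u,p)$.

**Lemma 5 (Typical Noise).** (Proof in Appendix B.3) There is an event $\mathcal G$ of probability at least $0.99$ on which every block $I_t$ with $t$ large satisfies:

- (a) $\sum_{j\in I_t}z_j^2\le Ctb_t^2$;
- (b) $|\sum_{j\in J}\gamma_jz_j|\le t^{-1/20}/b_t$ for every interval $J\subseteq I_t$;
- (c) $\#\{j\in I_t:|z_j|\le\delta b_t\}\le C\delta t$ for every $\delta\ge t^{-1/20}$;
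- (d) $\sum_{j\in I_t}\|V_j\|\ge ctb_t$.

**The Ramp.** Let $K\ge1$ and $0<\rho\le1/4$ be universal constants, chosen in Lemma 9. Given a large parameter $t_1$, let $t_0$ be the largest power of two not exceeding $t_1^{9/10}$. Put

$$Y_*=\frac{\rho}{Kb_{t_1}},\qquad \bar y=\frac{\ln t_1}{b_{t_0}},\qquad \psi(Y)=\rho b_{t_1}\min\Big\{Y,1,\frac{Y_*}Y\Big\},\qquad \phi(y)=\int_0^{(y+\bar y)_+}\psi(Y)\,dY.$$

Thus $\phi$ is zero on the left, then essentially linear, and finally logarithmic. For large $t_1$, both $\phi'$ and its Lipschitz constant are at most $b_{t_1}$. Moreover,

$$\phi(0)\le t_1^{-1/40}\ln t_1,\qquad\quad \phi(y)\ge\frac{\rho^2}K\ln\frac{y+\bar y}{Y_*}\quad\text{whenever }y+\bar y>0.\tag{2}$$

**The Clock.** A tiny negative slope in $x$ makes $x_t$ equal to $\sum_{j<t}\eta_j$, by Lemma 3. For the stationarity bound, we fade out the ramp when $x$ reaches a prescribed value. The height gained in $y$ then becomes a steep slope in $x$. Appendix C.5 gives the formula.

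## 5 Lower and Upper Bounds

### 5.1 Analysis of a Single Step

Fix a gradient $\mu\ne0$ and a random error $Z$ with $\sigma_Z^2=\mathbb E\|Z\|^2<\infty$. The expected first-order decrease of a Frobenius-scaled polar step is proportional to

$$\mathcal D(\mu,Z)=\mathbb E\big[\|\mu+Z\|\,\langle\mu,\operatorname{Orth}(\mu+Z)\rangle\big].$$

We begin with a dimension-free convexity estimate.

**Lemma 6.** (Proof in Appendix C.1) For every matrix $Z$,

$$\frac{\|Z+\mu\|_*+\|Z-\mu\|_*}2-\|Z\|_*\ \ge\ \frac{(\|\mu\|-\|Z\|)_+^2}{8(\|\mu\|+\|Z\|)}.$$

**Theorem 7 (Ascent Thresholds).** (Proof in Appendix C.2) Let $\beta=1/2$ for the class of centered errors, $\beta=1/4$ for symmetric errors, and $\beta=1/6$ for centered Gaussian errors with arbitrary covariance. In each class:

- (a) If $\|\mu\|\ge10\,n^\beta\sigma_Z$, then $\mathcal D(\mu,Z)\ge\|\mu\|^2/256$.
- (b) For all large $n$, there are $\mu$ and $Z$ with $\|\mu\|\ge n^\beta\sigma_Z/20$ and $\mathcal D(\mu,Z)\le-\|\mu\|^2/2$. The Gaussian example can be taken nondegenerate.

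**Remark 8.** ❶ Without the factor $\|\mu+Z\|$, the expected decrease is nonnegative for every symmetric error, by (P1), (P2) and Lemma 6. The thresholds $n^{1/4}$ and $n^{1/6}$ are therefore created by the norm feedback. ❷ For Gaussian samples of variance $\sigma^2$, the batch size that guarantees $\mathcal D>0$ for all covariances and gradient directions has order $n^{1/3}\sigma^2/\|\mu\|^2$, provided this exceeds a large constant.

### 5.2 Analysis of the Loss

We now turn to full runs of either variant under Assumption 1.

**Lemma 9 (Climbing).** (Proof in Appendix C.3) There are universal $K,\rho$ such that the following holds for large $t_1$. Let $F$ be admissible with $\partial_yF\ge0$. Consider a run in $\mathcal G$ and a time $\tau\le\infty$ such that

$$p_j=\phi'(y_j)\quad\text{and}\quad|h_j|\le1/j\qquad\text{for }t_1^{1/10}\le j<\tau.$$

Then:

- (a) $p_j\le b_j$ for $t_1^{1/10}\le j<\tau$;
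- (b) $y_j+\bar y\ge c/b_j$ for $t_1\le j\le\tau$;
- (c) $\sum_{i<j}\eta_i\le C/b_{\max\{j,t_0\}}$ for $j\le\tau$;
- (d) $\sum_{j\in I_t}\eta_j\ge c/b_t$ for every block with $t\ge t_0$ and $2t\le\tau$.

**Theorem 10 (Divergence of the Loss).** (Proof in Appendix C.4) Under Assumption 1, for each variant and every $\theta>0$, there is a problem in $\mathcal P$ with additive symmetric two-point noise such that, with probability at least $0.99$,

$$\liminf_{t\to\infty}\frac{f(X_t)-f(X_1)}{\ln t}\ \ge\ c\,\theta\sqrt n.$$

### 5.3 Analysis of the Stationarity Rate

**Theorem 11 (Lower Bound).** (Proof in Appendix C.5) Under Assumption 1, there are $T_*=T_*(n,\sigma,L,\Delta)$ and an integer $d=d(n)\ge3$ with the following property. For each variant, every $T\ge T_*$ and every $0<\theta\le T^{1/100}$, some problem in $\mathcal P$ with additive symmetric two-point noise satisfies

$$\mathcal E_T\ \ge\ c\,\sqrt n\;\frac{\sigma^{1-q}\ln T}{T^{q/2}}.$$

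If also $\theta\ge T^{-1/100}$, the same problem satisfies this bound at all horizons $T,T^d,T^{d^2},\dots$. In particular, for every fixed $\theta>0$, one problem satisfies it at infinitely many horizons.

**Theorem 12 (Upper Bound).** (Proof in Appendix C.6) Under Assumption 1, let $\theta\le1/(L\sqrt n)$ and $\Lambda=\Delta/\theta+\sqrt n\ln(e+T)$. For each variant, every problem in $\mathcal P$ and every $T\ge1$,

$$\mathbb E\max_{t\le T}\big(f(X_t)-f(X_1)\big)\le C\theta\sqrt n\ln(e+T),\qquad \mathcal E_T\le C\Big(\frac{\Lambda^{1/q}}{T^{1/2}}+\frac{\Lambda\,\sigma^{1-q}}{T^{q/2}}\Big).$$

Take $\theta=1/(L\sqrt n)$. For large $T$ we have $\Lambda\le C\sqrt n\ln T$, and the second term in the bound on $\mathcal E_T$ dominates the first. This gives the following.

**Corollary 13.** Under Assumption 1, for each variant and all $T$ above a threshold depending on $n,\sigma,L,\Delta$,

$$\inf_{0<\theta\le T^{1/100}}\ \sup_{\mathcal P}\ \mathcal E_T\ \asymp\ \sqrt n\;\frac{\sigma^{1-q}\ln T}{T^{q/2}}.$$

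**Remark 14.** ❶ The constants in Corollary 13 do not depend on $L$ or $\Delta$. The climb is first order in the step, and the algorithm creates the height from which it later descends. ❷ The learning rate may depend on $T$ and on all problem parameters. Supplying the horizon through $\theta$ in this range therefore does not remove the logarithm.

## 6 Conclusion

Scaling a polar step by the Frobenius norm of the momentum changes its mean direction. We located the signal-to-noise ratio below which it can point uphill for three classes of errors. We then showed that OptMuon can sustain this ascent indefinitely, and that the ascent determines the order of its worst-case stochastic term.

**Limitations and Future Work.** The lower bounds are specific to these updates, use exact polar factors, and rely on strongly anisotropic noise. Corollary 13 is a large-horizon statement for gradient bound one; in particular, our bounds meet only once $\ln T$ is at least of order $L\Delta$. We do not treat $\theta>T^{1/100}$, and we do not prove that the $T^{-1/2}$ term of Theorem 12 is tight.

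# Appendix

Appendix A records elementary bounds. Appendices B and C prove the statements of Sections 4 and 5.

## A Supporting Lemma

**Lemma 15.** Suppose all stochastic gradients have norm at most one, and let $\ell=\ln(e+T)$. Then:

- (a) $\alpha_t\le2\alpha_i$ for $i\le t+1$, $\ \alpha_t^{-r}\le t$, and $1/\alpha_{t+1}-1/\alpha_t\le q$;
- (b) $\sum_{t\le T}\big(\alpha_t^{1/q}g_t^2+|\ln(\alpha_{t+1}/\alpha_t)|\big)\le C\ell$;
- (c) $\|V_t\|\le2$ for variant A, and $\|V_t\|\le2t$ for variant I;
- (d) $\eta_t\le1$ and $\sum_{t\le T}\eta_t^2/\alpha_t^r\le C\ell$.

*Proof.* The sequences $N_t$ and $\Gamma_t$ are nondecreasing, and

$$1\le N_t\le2,\qquad \Gamma_t\le\min\{2\Gamma_{t-1},1+t\},\qquad 1\le\frac{\Gamma_t}{N_t}\le\frac{\Gamma_{t-1}}{N_{t-1}}+1.$$

With the concavity of $x^q$, this gives (a). Part (b) follows from $\alpha_t^{1/q}g_t^2\le4g_t^2/\Gamma_t\le4\ln(\Gamma_t/\Gamma_{t-1})$ and from the monotonicity of $N_t$ and $\Gamma_t$.

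For variant A, $\|V_t\|\le2\sum_i\alpha_i\Pi_{i,t}\le2$. For variant I, $\|V_t\|\le\|V_{t-1}\|+2$. This proves (c).

Finally, $\eta_t^2/\alpha_t^r\le(H_t-H_{t-1})/H_t\le\min\{1,\ln(H_t/H_{t-1})\}$, and $H_T\le1+4T^4$. This proves (d). ∎

For admissible $F$, variant I also has $\|V_t\|\le|z_t|+\sigma/2\le2$.

## B Proofs for Section 4

### B.1 Proof of Lemma 3

We have $y_{t+1}-y_t=-\eta_t\langle B,\operatorname{Orth}(V_t)\rangle/W$ and $\|B\|_*=2\sqrt k+1\le3W$. This gives the first claim. If $h_1,\dots,h_t>0$, then $v_t>0$, and (P3) gives the second.

For the third claim, drop the index $t$. If $|z|\le100u$, then $3\|V\|\le309u+3|v|$, so the first claim suffices.

Suppose $|z|>100u$. Both coefficients of

$$zA+uB=\Big(\frac{3z}{\sqrt{10}}-u\Big)E_1+\Big(\frac z{\sqrt{10}}+2u\Big)E_2$$

have the sign of $z$. By (P3), $\langle B,\operatorname{Orth}(V)\rangle=W\operatorname{sgn}z$. Also,

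$$\|V\|^2=\big(z-u/\sqrt{10}\big)^2+4.9u^2+v^2,$$

so $\|V\|$ is within $u/40+|v|$ of $|z-u/\sqrt{10}|$. Therefore

$$-\|V\|\operatorname{sgn}z\ \ge\ -z+\frac u{\sqrt{10}}-\frac u{40}-|v|\ \ge\ -z+\frac u4-|v|.\qquad∎$$

### B.2 Proof of Lemma 4

**Part (a).** We have $\sigma^2j/4\le\Gamma_{j-1}\le1+9\sigma^2j/4$, so $\alpha_j\asymp a_t$ on $[t/2,2t]$. The sequences $N_j$ and $\Gamma_j$ are monotone and vary by bounded factors there. Hence $\alpha_j/a_t$, its inverse, and $tb_t^2\alpha_j^r$ are regular. The sequence $tb_t^2\gamma_j$ is the minimum of $tb_t^2\alpha_j^r$ and a monotone sequence, which may be capped at $C$. It is therefore regular too.

**Part (b).** Only variant A needs an argument. The weights $\alpha_t\Pi_{i,t}$ are nonnegative and sum to at most $2$. Those with $i\notin J$ sum to at most $t\exp(-ca_tt^{3/4})\le t\exp(-ct^{1/12})\le t^{-2}$. Those with $i\in J$ sum to at least

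$$c\sum_{i\in J}\alpha_i\Pi_{i,t}=c\Big(1-\prod_{i\in J}(1-\alpha_i)\Big)\ge\frac c2.$$

Since $|p_i|,|h_i|\le1$, the claims follow. ∎

### B.3 Proof of Lemma 5

Fix a block with $t$ large and write $a=a_t$, so that $ta\ge t^{1/3}$. Define $\omega_j=az_j/(\alpha_jb_t)$ for variant A and $\omega_j=z_j/b_t$ for variant I. In both cases,

$$\omega_j=(1-\alpha_j)\omega_{j-1}+\kappa_j\zeta_j,$$

where $\alpha_j$ and $\kappa_j>0$ are predictable and $\alpha_j\asymp\kappa_j^2\asymp a$ on $[t/2,2t]$. On that interval, $\mathbb E\omega_j^2\le(1-ca)\mathbb E\omega_{j-1}^2+Ca$. Since $|\omega_{t/2}|\le t$, we get $\mathbb E\omega_j^2\le C$ on $[t,2t]$.

**Part (a).** Squaring the recursion gives

$$\alpha_{j+1}\omega_j^2\le\omega_j^2-\omega_{j+1}^2+\kappa_{j+1}^2+2(1-\alpha_{j+1})\kappa_{j+1}\omega_j\zeta_{j+1}.$$

Sum over $I_t$. The martingale term has second moment at most $Cta$. Outside an event of probability $C/(ta)$, both this term and $\omega_t^2$ are at most $ta$. Then $\sum_{I_t}\omega_j^2\le Ct$, which is (a).

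**Part (b).** Let $\Xi$ be the maximum of $|\sum_{j\in J}\kappa_{j+1}\zeta_{j+1}|$ over intervals $J\subseteq I_t$, and let $\Omega=\max_{t\le j\le2t}|\omega_j|$. Doob's inequality gives $\mathbb E\Xi^2\le Cta$. In the expansion

$$\omega_j=\Pi_{t,j}\omega_t+\sum_{i=t+1}^j\Pi_{i,j}\kappa_i\zeta_i,$$

the weights $\Pi_{i,j}$ increase to $1$. Summation by parts gives $\Omega\le|\omega_t|+\Xi$, so $\mathbb E\Omega^2\le Cta$.

Since $\alpha_{j+1}\omega_j=\kappa_{j+1}\zeta_{j+1}-(\omega_{j+1}-\omega_j)$, every interval sum of $\alpha_{j+1}\omega_j$ is at most $\Xi+2\Omega$ in absolute value. By Lemma 4(a), $\gamma_jz_j$ equals $\alpha_{j+1}\omega_j/(tab_t)$ times a regular sequence. A second summation by parts gives

$$\Big|\sum_{j\in J}\gamma_jz_j\Big|\le\frac{C(\Xi+\Omega)}{ta\,b_t}.$$

By Chebyshev's inequality, (b) holds and $\Omega\le ta$ outside an event of probability $Ct^{1/10}/(ta)$.

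**Part (c).** Fix $\delta\ge t^{-1/20}$, so that $\kappa_j\le\delta$. The function $\varphi(\omega)=\sqrt{\delta^2+\omega^2}$ is convex and $1$-Lipschitz, with $\varphi''\ge1/(12\delta)$ on $[-2\delta,2\delta]$. Hence

$$\mathbb E[\varphi(\omega_{j+1})\mid\zeta_1,\dots,\zeta_j]\ge\varphi(\omega_j)-\alpha_{j+1}|\omega_j|+\frac{ca}\delta\mathbf 1\{|\omega_j|\le\delta\}.$$

Summing over $I_t$ gives

$$\frac{ca}\delta\,\#\{j\in I_t:|\omega_j|\le\delta\}\le\Omega+\sum_{j\in I_t}\alpha_{j+1}|\omega_j|+|\mathcal M|,$$

where $\mathcal M$ is a sum of martingale differences bounded by $\kappa_{j+1}$. On the events above, the first two terms are at most $Cta$. Also $\mathbb P(|\mathcal M|>ta)\le C/(ta)$. A union bound over the $O(\ln t)$ powers of two in $[t^{-1/20},1]$, together with $|z_j|\asymp b_t|\omega_j|$, proves (c).

**Part (d) and the Final Bound.** By (c) with a small constant $\delta$, half of the indices in $I_t$ have $|z_j|\ge cb_t$. The distance from $A$ to the span of $B$ and $E_3$ is $\sqrt{49/50}$, so $\|V_j\|\ge c|z_j|$. This gives (d).

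Each block fails with probability at most $Ct^{-1/5}$. Over all sufficiently large powers of two, these probabilities sum to less than $0.01$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 6

Let $O=\operatorname{Orth}(Z)$. For a matrix $P\neq0$ with polar factor $U$,

$$\|P\|_*-\langle O,P\rangle=\tfrac12\operatorname{tr}\big(|P|(U-O)^\top(U-O)\big)\ge\frac{\big\|P-O|P|\big\|^2}{2\|P\|_2},$$

because $|P|\succeq|P|^2/\|P\|_2$.

Put $P_\pm=Z\pm\mu$, $K_\pm=O|P_\pm|$ and $d_\pm=\|P_\pm-K_\pm\|$. Average the last inequality over $P_+$ and $P_-$. This shows that the left side of the lemma is at least

$$\frac{d_+^2+d_-^2}{4(\|\mu\|+\|Z\|)}\ge\frac{(d_++d_-)^2}{8(\|\mu\|+\|Z\|)}.$$

Since $\langle K_+,K_-\rangle=\operatorname{tr}(|P_+||P_-|)\ge0$, we have

$$2\|\mu\|-d_+-d_-\le\|K_+-K_-\|\le\|K_++K_-\|\le2\|Z\|+d_++d_-.$$

Thus $d_++d_-\ge\|\mu\|-\|Z\|$. ∎

### C.2 Proof of Theorem 7

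Write $\lambda=\|\mu\|$, $w=\|\mu+Z\|$ and $D=\|\mu+Z\|_*-\|Z\|_*$. By (P1) and (P2), $\mathcal D\ge\mathbb E[wD]$.

**Centered Errors.** We have $wD\ge w^2-\sqrt n\,w\|Z\|\ge\frac12(w^2-n\|Z\|^2)$. Hence $\mathcal D\ge\frac12(\lambda^2-n\sigma_Z^2)$.

**Symmetric Errors.** Let the subscripts $e$ and $o$ denote even and odd parts as functions of $Z$. Symmetry gives

$$\mathbb E[wD]=\mathbb E[w_eD_e]+\mathbb E[w_oD_o].$$

Convexity gives $w_e\ge\lambda$ and $D_e\ge0$. The triangle inequality gives $|w_o|\le\|Z\|$ and $|D_o|\le\sqrt n\|Z\|$.

If $\lambda\ge4\sigma_Z$, then $\|Z\|\le\lambda/2$ with probability at least $3/4$. Lemma 6 then yields $\mathbb ED_e\ge\lambda/64$. Therefore

$$\mathcal D\ge\lambda^2/64-\sqrt n\,\sigma_Z^2.$$

**Gaussian Errors.** Let $z=\langle\mu,Z\rangle/\lambda$ and $v=\mathbb Ez^2\le\sigma_Z^2$. We have $w_ow_e=\lambda z$ and $\lambda^2\le w_e^2\le\lambda^2+\|Z\|^2$. Hence $|w_o-z|\le\|Z\|^3/(2\lambda^2)$. Since $\mathbb E\|Z\|^4\le3\sigma_Z^4$,

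$$\mathcal D\ge\lambda\,\mathbb ED_e+\mathbb E[zD_o]-\frac{3\sqrt n\,\sigma_Z^4}{2\lambda^2}.\tag{3}$$

Let $Q=\mathbb E[zZ]$ and $\varphi(t)=\mathbb E\|\mu+tQ+Z\|_*$. The law of $Z+tQ$ has density $\exp(tz-t^2v/2)$ with respect to that of $Z$. Differentiating this density gives $\varphi'(0)=\mathbb E[z\|\mu+Z\|_*]=\mathbb E[zD_o]$ and

$$\varphi''(t)=\mathbb E\big[(z^2-v)\big(\|\mu+tQ+Z\|_*-\|\mu+tQ\|_*\big)\big]\le2\sqrt n\,\sigma_Z^3.$$

By symmetry and convexity, $\varphi(t)\ge\mathbb E\|Z\|_*=\varphi(0)-\mathbb ED_e$ for all $t$. Taylor's formula at $t=2/\lambda$ now gives

$$\mathbb E[zD_o]\ge-\frac\lambda2\,\mathbb ED_e-\frac{2\sqrt n\,\sigma_Z^3}\lambda.$$

Substituting into (3), we obtain for $\lambda\ge4\sigma_Z$

$$\mathcal D\ge\frac{\lambda^2}{128}-\frac{3\sqrt n\,\sigma_Z^3}\lambda.$$

In all three cases, $\lambda\ge10n^\beta\sigma_Z$ implies (a).

**The Examples.** For this part only, take $k=n-1$ and omit $E_3$. Let $\mu=-sE_1+\nu E_2$, and write $\mu+Z=v_1E_1+v_2E_2$. By (P3),

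$$\mathcal D=\mathbb E\big[w\,\big({-s}\operatorname{sgn}v_1+\nu\sqrt k\operatorname{sgn}v_2\big)\big].$$

*Centered.* Take $s=\sqrt k/6$, $\nu=1$ and $Z=zE_2$, where $z=-2$ with probability $2/3$ and $z=4$ otherwise. Then $\sigma_Z^2=8$ and $w=s+O(1/s)$. So $\mathcal D=s^2-s\sqrt k/3+O(1)=-s^2+O(1)$.

*Symmetric.* Take $s=k^{1/4}/2$, $\nu=1/2$ and $Z=z(E_1+E_2)$, with $z$ a uniform sign. Then $\sigma_Z^2=2$, $\operatorname{sgn}v_2=z$ and $w=s-z+O(1/s)$. So $\mathcal D=s^2-\sqrt k/2+O(s)=-s^2+O(s)$.

*Gaussian.* Take $s=k^{1/6}/3$, $\nu=1/(2s)$ and $Z=z(E_1+E_2)$, with $z$ standard normal. Then $\sigma_Z^2=2$ and $\mathbb E|w-(s-z)|=O(1/s)$. Consequently,

$$\mathbb E[w\operatorname{sgn}(z+\nu)]=s\,\mathbb P(|z|<\nu)-\sqrt{2/\pi}\,e^{-\nu^2/2}+o(1)=-\tfrac12\sqrt{2/\pi}+o(1).$$

Since $\nu\sqrt k=27s^2/2$, we get $\mathcal D\le\big(1-\frac{27}4\sqrt{2/\pi}+o(1)\big)s^2\le-4s^2$ for large $n$.

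In each case $\lambda=(1+o(1))s$, which proves (b). In the Gaussian example, $\mu+Z$ has full rank almost surely, and $\operatorname{Orth}$ is continuous at such matrices. By dominated convergence, the conclusion survives adding a sufficiently small independent isotropic Gaussian. ∎

### C.3 Proof of Lemma 9

Until $K$ and $\rho$ are chosen, the constants below do not depend on them.

**Bounding the Step Sizes.** Let $j\in I_t$ with $t\ge t_0$, and let $\epsilon\ge0$. We claim that on $\mathcal G$,

$$|p_i|+|h_i|\le2b_i+\epsilon\ \text{ for all }t_1^{1/10}\le i\le j\quad\Longrightarrow\quad\gamma_j\ge\frac c{tb_t(b_t+\epsilon)}.\tag{4}$$

The indices $i\le4t_1^{1/10}$ contribute at most $Ct_1^{1/5}=o(t^2b_t^4)$ to $H_j$. For later indices, Lemma 4(b) gives $\|V_i\|\le|z_i|+C(b_i+\epsilon)$. By Lemmas 4(a) and 5(a), a block $I_{t'}$ then contributes at most $C(t'b_{t'})^2(b_{t'}+\epsilon)^2$. These bounds grow geometrically, so $H_j\le C(tb_t)^2(b_t+\epsilon)^2$. Together with $\alpha_j^r\asymp1/(tb_t^2)$, this proves (4).

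**Reduction to (a) and (b).** If (a) holds up to a given time, so do (c) and (d). For (c), the early indices contribute at most $4t_1^{1/10}=o(1/b_{t_0})$. Each later block $I_{t'}$ contributes at most $C/b_{t'}$, by $\gamma_i\le C/(t'b_{t'}^2)$ and Lemma 5(a). Part (d) follows from (4) with $\epsilon=0$ and Lemma 5(d).

Before time $t_0$, part (a) holds because $\phi'\le\rho b_{t_1}$. We may therefore assume $\tau\ge t_0$.

**A Moving Barrier.** Put

$$s_t=\rho\min\{b_t,b_{t_1}\},\qquad Y_t=\frac{s_t}{Kb_t^2}.$$

For large $t_1$ and $t\ge t_0$, we have $Y_t\ge2$, $\psi(Y_t)=s_t$, $Y_{2t}\le2Y_t$ and $s_{t/2}\le2s_t$. On $[1,\infty)$, the function $\psi$ is nonincreasing and $Y\psi(Y)$ is nondecreasing. Hence

$$\psi\le2s_t\ \text{ on }[Y_t/2,\infty),\qquad \psi\ge s_t/3\ \text{ on }[1,3Y_t].\tag{5}$$

We show by induction over blocks with $t_0\le t\le\tau$ that

$$y_t+\bar y\ge Y_t,\qquad y_j+\bar y\ge Y_t/2\quad\text{for }t\le j\le\min\{2t,\tau\}.\tag{6}$$

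This implies (b), and by (5) it implies (a).

At $t=t_0$, part (c) and Lemma 3 give $y_{t_0}+\bar y\ge(\ln t_1-C)/b_{t_0}\ge Y_{t_0}$.

**Staying above the Barrier.** Assume (6) for the earlier blocks, and assume $y_t+\bar y\ge Y_t$. Let $j'\le\min\{2t,\tau\}$, and suppose $y_j+\bar y\ge Y_t/2$ for $t\le j<j'$. By (4), (5) and Lemma 4, these indices satisfy

$$0\le u_j\le9s_t,\qquad |v_j|\le C/t,\qquad\gamma_j\asymp1/(tb_t^2).$$

By Lemma 5(c), at most $C\rho t$ of them have $|z_j|\le100u_j$. Sum Lemma 3 and apply Lemma 5(b). For $t\le i\le j'$ we obtain

$$y_{j'}-y_i\ge\frac14\sum_{j=i}^{j'-1}\gamma_ju_j-\frac{t^{-1/20}}{b_t}-\frac{C\rho s_t}{b_t^2}-\frac C{tb_t^2}.$$

For $t\ge t_0$, we have $s_t/b_t\ge\frac\rho2t_1^{-1/30}$, whereas $t^{-1/20}\le2t_1^{-9/200}$. So the first and third error terms are $o(s_t/b_t^2)$ as $t_1\to\infty$, uniformly in $t$. The total error is at most $C\rho KY_t$. If $\rho\le c/K$, then

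$$y_{j'}-y_i\ge\frac14\sum_{j=i}^{j'-1}\gamma_ju_j-\frac{Y_t}2.\tag{7}$$

Taking $i=t$ gives $y_{j'}+\bar y\ge Y_t/2$. Induction on $j'$ proves the second part of (6).

**Reaching the Next Barrier.** Suppose $2t\le\tau$. If $y_i+\bar y\ge3Y_t$ for some $i\in I_t$, then (7) gives $y_{2t}+\bar y\ge2Y_t\ge Y_{2t}$.

Otherwise, (5) gives $p_j\ge s_t/3$ throughout $I_t$. By Lemma 4(b), $u_j\ge cs_t$ on the second half of the block. Then (7) gives

$$y_{2t}-y_t\ge\frac{cs_t}{b_t^2}-\frac{Y_t}2=\Big(cK-\frac12\Big)Y_t.$$

Choose $K$ so that $cK\ge3/2$, and then choose $\rho$ small enough for (7). Again $y_{2t}+\bar y\ge Y_{2t}$, which completes the induction. ∎

### C.4 Proof of Theorem 10

Take $F=W\phi(y)\ge0$. As $t_1\to\infty$, its initial value, gradient bound and smoothness constant tend to zero. For a large fixed $t_1$, it is therefore admissible, and its rescaling (1) lies in $\mathcal P$.

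Lemma 9 applies with $\tau=\infty$. By its part (b) and (2), on $\mathcal G$,

$$f(X_t)\ge\theta W\,\frac{\rho^2}K\Big(\frac q2\ln\frac t{t_1}-C\Big)\qquad\text{for all }t\ge t_1.$$

Since $W\asymp\sqrt n$, the theorem follows. ∎

### C.5 Proof of Theorem 11

We first treat $T^{-1/100}\le\theta\le T^{1/100}$. Here "large" may depend on $n,\sigma,L,\Delta$, but not on $\theta$.

**The Objective.** Let $T_1=T$ and $T_{i+1}=T_i^d$. The integer $d=d(n)\ge3$ and small universal constants $c_1,c_2$ are chosen below.

Let $\phi_i$ be the ramp with $t_1=\sqrt{T_i}$, with $\psi(Y)$ multiplied by $\min\{1,(T_i^2+1-Y)_+\}$. This cutoff ensures $0\le\phi_i\le C\ln T_i$. It has no effect up to time $T_i$, because $|y_j|\le3j$.

Put $R_i=c_1/b_{T_i}$ and $D_i=c_2/b_{T_i}$. Let $\lambda_i$ be the $C^1$ function determined by these conditions:

- $\lambda_i=1$ on $(-\infty,R_i]$, and $\lambda_i=0$ on $[R_i+D_i,\infty)$;
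- $\lambda_i'=-1/(D_i-1)$ on $[R_i+1,R_i+D_i-1]$;
- $\lambda_i'$ is affine on each of the two remaining unit intervals.

For large $T$, the intervals $[R_i,R_i+D_i+1]$ are disjoint. So $\chi_1=\lambda_1$ and $\chi_i=\lambda_i-\lambda_{i-1}$ form a partition of unity. Define

$$F=W\sum_i\chi_i(x)\phi_i(y)+\int_x^\infty\sum_iT_i^{-2}\chi_i(x')\,dx'.$$

Then $F\ge0$ and $\partial_yF\ge0$. By (2), $F(0)\le WT^{-1/80}\ln T+2/T$.

At most two consecutive $\chi_i$ are nonzero at any $x$, and $|\lambda_i'|,|\lambda_i''|\le Cb_{T_i}$ almost everywhere. Thus the gradient bound and the smoothness constant of $F$ are at most

$$C\sup_i\big(b_{\sqrt{T_i}}+dWb_{T_i}\ln T_i\big)=O(T^{-1/8}).$$

For large $T$, the function $F$ is admissible and its rescaling (1) lies in $\mathcal P$.

**Induction over Stages.** Work on $\mathcal G$. At stage $i$, assume that the clock has passed $R_{i-1}+D_{i-1}$ by time $T_i^{1/20}$, and that $h_j>0$ until that passage. For $i=1$ nothing is assumed. Within the stage, write $T,R,D$ for $T_i,R_i,D_i$, and put

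$$\epsilon=Wb_T\ln T.$$

Let $j_0$ be the first time with $x_j>R$. Between the preceding passage and $j_0$, we have $p_j=\phi_i'(y_j)$ and $h_j=T^{-2}>0$. So $x_j=\sum_{l<j}\eta_l$ for $j\le j_0$, and Lemma 9 applies with $\tau=\min\{j_0,T\}$.

**Arrival.** Let $t^\circ$ be the power of two in $(T/16,T/8]$. If $j_0>2t^\circ$, Lemma 9(d) gives $x_{2t^\circ}\ge c/b_{t^\circ}>R$ for small $c_1$, a contradiction. Lemma 9(c) and $x_{j_0}>R$ give a lower bound on $j_0$. With Lemma 9(b), we obtain

$$cT\le j_0\le2t^\circ,\qquad y_{j_0}+\bar y\ge c_*/b_T,$$

where the universal constant $c_*$ does not depend on $c_2$. Set $c_2=c_*/6$.

**The Slope during the Transition.** Let $j_{\rm out}$ be the first time with $x_j>R+D$. Consider $j_0\le j<j_{\rm out}$, and suppose that all earlier values of $h$ are positive. Lemma 3 gives

$$y_j+\bar y\ge\frac{c_*}{b_T}-3D=\frac{c_*}{2b_T},\qquad |y_j|\le3x_j\le\frac C{b_T}.$$

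By (2), $\phi_i(y_j)\ge c\ln T$. Since $d\ge3$, we also have $\phi_{i+1}(y_j)\le\phi_{i+1}(0)+b_{T^{d/2}}|y_j|\le1$. In the transition, $h$ equals $-W\lambda_i'(\phi_i-\phi_{i+1})$ plus a positive term of size at most $T^{-2}$. Therefore

$$0\le p_j\le Cb_T,\qquad 0<h_j\le C\epsilon,\qquad h_j\ge c\epsilon\ \text{ if }x_j\in[R+1,R+D-1].\tag{8}$$

By induction on $j$, (8) holds for all $j_0\le j<j_{\rm out}$.

**Completing the Stage.** Consider a block with $t\ge2t^\circ$ and $2t\le j_{\rm out}$. By Lemma 9(a), (8) and (4), $\gamma_j\ge c/(tb_t\epsilon)$ on this block. By Lemma 5(d), the block advances the clock by at least $c/\epsilon$.

This has two consequences. First, $c/\epsilon>1$ for large $T$, so the first time $j_1$ with $x_j\ge R+1$ satisfies $j_1\le4t^\circ\le T/2$. Second, there are at most $CD\epsilon\le C\sqrt n\ln T$ such blocks, so $j_{\rm out}\le T^{C\sqrt n}$. This constant $C$ does not depend on $d$. Taking $d\ge20C\sqrt n$ gives the hypothesis of the next stage.

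**Time Spent on the Steep Slope.** Let $j_2=j_1+\lceil T^{3/4}\rceil$. On $[cT,T]$ we have $\alpha_j^r\asymp1/(Tb_T^2)$. By Cauchy–Schwarz and Lemma 15(d),

$$x_{j_2}-R\le2+C\Big(\frac{T^{3/4}\ln T}{Tb_T^2}\Big)^{1/2}\le\frac D4.$$

Suppose $j_2\le j\le T$ and $x_j\le R+D-1$. By (8) and Lemma 4(b), $v_j\asymp\epsilon$ and $u_j\le C\epsilon$. Hence $H_j\ge c(j-j_2+1)\,\epsilon^2\,Tb_T^2$, and

$$\eta_j\le\alpha_j^r|z_j|+C\epsilon H_j^{-1/2}\le\frac{C|z_j|}{Tb_T^2}+\frac C{b_T\sqrt{T(j-j_2+1)}}.$$

By Lemma 5(a) and Cauchy–Schwarz, the first $N$ such steps advance the clock by at most $C\sqrt{N/T}/b_T$. For $N\le c_3T$, with $c_3\le1/4$ a small universal constant, this is at most $D/4$.

Thus $x_j\in[R+1,R+D-1]$ for at least $\lfloor c_3T\rfloor$ indices $j\le T$. By (8), the average gradient norm is at least $c\epsilon$ on $\mathcal G$. Taking expectations proves the bound at every horizon $T_i$.

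**Very Small Learning Rates.** Finally, let $\theta<T^{-1/100}$, $\epsilon=Wb_T\ln T$ and $D=\Delta/(2\epsilon\theta)$. Let $F$ depend only on $x$, with

$$-F'(x)=\epsilon\min\{1,(2-x/D)_+\}.$$

For large $T$ it is admissible. Its rescaling (1) has initial gap at most $\Delta$ and smoothness constant $2\epsilon^2/\Delta\le L$.

Since $\alpha_j\le Ca_j$ for all $j$, we have $\sum_{j\le T}\alpha_j^r\le C/b_T^2$. Lemma 15(d) and Cauchy–Schwarz then give $\sum_{j\le T}\eta_j\le C\sqrt{\ln T}/b_T<D$. So every gradient up to time $T$ has norm $\epsilon$. ∎

### C.6 Proof of Theorem 12

Let $\ell=\ln(e+T)$, $S_t=V_t-\nabla f(X_t)$ and $\varepsilon_t=G_t-\nabla f(X_t)$. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$. Then $\mathbb E_t\|\varepsilon_t\|^2\le\mathbb E_tg_t^2$. The assumption on $\theta$ gives $L\|X_t-X_{t-1}\|\le\eta_{t-1}$.

We first prove that

$$U:=\sum_{t\le T}\alpha_t^r\|S_t\|^2\quad\text{satisfies}\quad\mathbb EU\le C\ell.\tag{9}$$

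This estimate is due to Yuan (2026, Lemmas 11 and 20). We include a short proof.

**Tracking Error, Variant A.** For $t\ge2$,

$$S_t=(1-\alpha_t)\Big(S_{t-1}+\nabla f(X_{t-1})-\nabla f(X_t)+\Big(\frac{\alpha_t}{\alpha_{t-1}}-1\Big)V_{t-1}\Big)+\alpha_t\varepsilon_t.$$

Each term in the large parentheses is predictable and has norm at most $C$, by Lemma 15. Convexity of the squared norm gives

$$\mathbb E_t\|S_t\|^2\le(1-\alpha_t)\|S_{t-1}\|^2+\frac{\eta_{t-1}^2}{\alpha_t}+C\Big|\ln\frac{\alpha_t}{\alpha_{t-1}}\Big|+\alpha_t^2\,\mathbb E_tg_t^2.$$

Sum over $2\le t\le T+1$ and apply Lemma 15 to obtain (9).

**Tracking Error, Variant I.** Let $\varepsilon_t'=\nabla f(X_{t-1};\xi_t)-\nabla f(X_{t-1})$. Then

$$S_t=(1-\alpha_t)S_{t-1}+\alpha_t\varepsilon_t+(1-\alpha_t)(\varepsilon_t-\varepsilon_t'),$$

and $\mathbb E_t\|\varepsilon_t-\varepsilon_t'\|^2\le\eta_{t-1}^2$. Hence

$$\mathbb E_t\|S_t\|^2\le(1-\alpha_t)\|S_{t-1}\|^2+2\alpha_t^2\,\mathbb E_tg_t^2+2\eta_{t-1}^2.$$

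Lemma 15(a) implies $(1-\alpha_t)\alpha_t^{-1/2}\le\alpha_{t-1}^{-1/2}-\frac13\alpha_t^{1/2}$. Divide the last display by the predictable quantity $\sqrt{\alpha_t}$ and sum. Lemma 15 again gives (9).

**Bounding the Loss.** Smoothness, (P1), (P2) and $nL\theta\le\sqrt n$ give

$$\frac{f(X_{j+1})-f(X_j)}\theta+\gamma_j\|V_j\|^2\le\sqrt n\,\Big(\eta_j\|S_j\|+\frac{\eta_j^2}2\Big).$$

We apply Cauchy–Schwarz to the whole sum, which keeps the factor $\sqrt n$ from being squared. By Lemma 15(d), for all $t\le T$,

$$\frac{f(X_{t+1})-f(X_1)}\theta+\sum_{j\le t}\gamma_j\|V_j\|^2\le Y:=C\sqrt n\,\big(\sqrt{\ell U}+\ell\big).\tag{10}$$

By (9), $\mathbb EY^2\le Cn\ell^2$. This proves the first claim.

**Final Bound.** Put $P=\sum_{t\le T}\|V_t\|^2$ and $\underline a=\Gamma_T^{q-1}$. For $t\le T$, we have $\alpha_t^r\ge\underline a$ and $H_t\le1+P/\underline a$. So $\gamma_t\ge\underline a\,(1+\underline aP)^{-1/2}$. Then (10) gives $\underline aP\le1+2(Y+\Delta/\theta)^2$. Consequently,

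$$Q:=\sum_{t\le T}\|\nabla f(X_t)\|^2\le C\big(1+(Y+\Delta/\theta)^2+U\big)\,\Gamma_T^{1-q}.$$

Apply Cauchy–Schwarz, and then Jensen's inequality with $2(1-q)\le1$:

$$\mathbb E\sqrt Q\le C\Lambda\big(\mathbb E\sqrt{\Gamma_T}\big)^{1-q}\le C\Lambda\big(1+\mathbb E\sqrt Q+\sigma\sqrt T\big)^{1-q}.$$

Since $\Lambda\ge1$ and $Q\le T$, this implies

$$\mathbb E\sqrt Q\le C\big(\Lambda^{1/q}+\Lambda(\sigma\sqrt T)^{1-q}\big).$$

The second claim follows from $\mathcal E_T\le\mathbb E\sqrt{Q/T}$. ∎
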